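# Hyperparameter Tuning without a Total Order: Paying Only for the Runs You Publish

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best of many runs of a differentially private algorithm can be released at nearly the privacy cost of one run. Existing analyses need an order in which the runs can be examined. No such order is available when we select an optimal ensemble, consult a judge whose preferences have cycles, or solve a linear program built from noisy measurements. We identify a condition on selection rules, which we call coherence, that covers all of these. We prove that a coherent rule enjoys advanced composition over the runs it publishes, however many it discards. With a suitably random number of $\varepsilon$-DP runs, publishing $k$ of them is $\frac12k\varepsilon^2$-zCDP, which is the standard bound for $k$ runs with no selection. For a fixed grid, we determine the exact worst-case Rényi DP at every order. For arbitrary base algorithms, we give a bound that is asymptotically exact. Conversely, coherent rules are the only ones whose leakage can always be charged to the runs they publish.

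## 1 Introduction

Developing a model with differential privacy (DP) takes many training runs, of which few are released. Composition theorems charge for all of them. Liu and Talwar (2019) and Papernot and Steinke (2022) showed that most of this charge can be avoided. If the outputs are totally ordered and the number of runs is random, then releasing the best run costs a small multiple of a single run.

Often there is no single best run. A developer who cares about several demographic groups wants the mixture of models that balances their errors. A developer who compares models in pairs may find that the comparisons form cycles. An analyst who privately measures many constraints wants the optimum subject to all of them. In each case, whether a run is kept depends on which other runs are present, and a new run can bring back one that had been rejected.

*For which selection rules are the discarded runs free?* We answer this question with a characterization and with exact privacy bounds.

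### 1.1 Our Contributions

- **We prove a composition theorem that counts only published runs.** A rule is *coherent* if it chooses a set exactly when that set survives each challenger separately. For such rules and a logarithmically distributed number of $\varepsilon$-DP runs, publishing $k$ runs is $\frac12k\varepsilon^2$-zCDP (Theorem 4). We also treat Rényi DP base algorithms.

- **We determine the exact cost of a fixed grid.** For $\varepsilon$-DP runs, the Rényi DP cost is bounded independently of the grid size precisely at the orders $\lambda$ with $e^{\lambda\varepsilon}<1+e^\varepsilon$. We compute its worst-case value (Theorem 2).

- **We show that coherence is necessary.** Coherent rules satisfy an identity that charges their leakage to the published runs. Every other rule leaks more than this on some instance (Theorem 6).

- **We show that input perturbation pays only for binding constraints.** Consider a convex program with $d$ variables and $m$ sensitive right-hand sides. It can be solved privately by adding noise once, at a scale that grows with $\sqrt d$ instead of $\sqrt m$ (Corollary 9).

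### 1.2 Background and Related Work

An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for all events $E$ and neighbouring inputs $x,x'$. We write $\varepsilon$-DP when $\delta=0$. The neighbouring relation may be any symmetric relation. For $\lambda>1$, let
$$D_\lambda(Q\|Q')=\frac1{\lambda-1}\log\int Q^\lambda Q'^{1-\lambda},$$
where we identify distributions with their densities. Let $D_1$ denote the KL divergence. The algorithm is $(\lambda,\varepsilon)$-RDP if $D_\lambda(M(x)\|M(x'))\le\varepsilon$ for all neighbours (Mironov, 2017). It is $\rho$-zCDP if it is $(\lambda,\rho\lambda)$-RDP for all $\lambda>1$. Composing $k$ algorithms that are $\varepsilon$-DP gives $\frac12k\varepsilon^2$-zCDP (Bun and Steinke, 2016).

We build on Papernot and Steinke (2022). Improving on Liu and Talwar (2019), they prove that the best of a truncated negative binomial number of runs is $(2+\eta)\varepsilon$-DP, and they give an RDP version. Later work treats repeated selections (Cohen et al., 2023), privacy profiles (Koskela et al., 2024), ex-post guarantees (Ghazi et al., 2025), and threshold testing (Chaturvedi et al., 2026).

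The closest result on publishing several runs is the target-charging technique of Cohen and Lyu (2023). It gives advanced composition over the "hits" of a sequential process, including top-$k$ selection. One-shot noise addition has also been analyzed for top-$k$ selection (Durfee and Rogers, 2019; Qiao et al., 2021) and spanning trees (Pagh et al., 2025). In all of these problems the published items can be found greedily, one at a time. Our analysis does not need this. We are not aware of an earlier advanced composition bound for the non-greedy rules of Section 3.3.

The combinatorial notion we use is not new. Coherent rules are essentially the nondegenerate violator spaces of computational geometry (Gärtner et al., 2008; Brise and Gärtner, 2011), and half of the definition is stable sample compression (Bousquet et al., 2020). Gärtner and Welzl (2001) and Campi and Garatti (2008) exploit the product form of the output probabilities, and the fact that they sum to one, to count violated constraints. Our new step is to bound a Rényi divergence by running the same rule on an artificial third distribution.

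## 2 Motivation

Publishing few runs does not by itself protect privacy. Suppose each run reports one person's secret bit by randomized response, with odds $e^\varepsilon$ in favour of the truth.

First, publish the earliest run that agrees with the majority of all runs. This releases one run, yet it reveals the bit with probability tending to one as the number of runs grows. The discarded runs have decided the outcome.

Second, divide the runs into groups of $k$ and publish the first unanimous group. Deleting a discarded run now has no effect. However, the published bit has odds $e^{k\varepsilon}$. For small $k\varepsilon$ and many groups, the KL divergence is therefore at least about $k^2\varepsilon^2/2$, compared with $k\varepsilon^2/2$ for $k$ unselected runs. Here, runs that would each be rejected alone succeed together.

We will see that these are the only two obstructions.

## 3 Our Positive Results

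### 3.1 Problem Formulation

We have base algorithms $M_1,\dots,M_m$, one per hyperparameter setting, with outputs in $\mathcal Y$. An output contains the model and any privately computed metrics. We assume that different runs have distinct outputs almost surely. This can be arranged by appending an index or a uniformly random tag.

A *selection rule* is a measurable map $C$ that assigns to each finite $S\subset\mathcal Y$ a subset $C(S)\subseteq S$. It sees the data only through $S$.

**Definition 1 (Coherent Rule).** A rule $C$ is *coherent* if, for all finite $B\subseteq S$,
$$C(S)=B\iff C(B)=B\ \text{ and }\ C(B\cup\{y\})=B\text{ for all }y\in S\setminus B.$$
We call $V(B)=\{y:C(B\cup\{y\})\neq B\}$ the set of *violators* of $B$.

The forward implication excludes the first example of Section 2, and the backward implication excludes the second. The definition implies that deleting a discarded run never changes the choice.

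### 3.2 Strawman approach: treat each $k$-tuple as one candidate

We could score $k$-tuples of runs and apply single-winner selection to independent random tuples. Finding one particular combination of $k$ settings would then take about $\binom mk$ attempts. Moreover, this approach can implement the unanimity rule of Section 2, so no general analysis of it can give advanced composition.

### 3.3 Our algorithm for hyperparameter tuning

We generate a set $S$ of independent runs and publish $C(S)$. There are two schedules.

- *Grid search* runs each $M_i$ once.
- *Random search* draws a secret number $K$ and makes $K$ calls to an algorithm $Q$, which runs $M_j$ for a uniformly random $j$.

The following rules are coherent, as we verify in Appendix A.

1. **Scans.** Visit $S$ in a fixed total order, and accept a run if it passes a test that may depend on the runs accepted so far. This includes the best run, the top $k$ runs, greedy selection under quotas, and the first $k$ points of a Pareto frontier.

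2. **Optimal ensembles.** Each run has a vector of metrics $v(y)\in\mathbb R^d$. Let $\Phi$ be differentiable and strictly convex with no stationary point, such as a sum of exponentials of group errors. Minimize $\Phi$ over the convex hull of the vectors, and publish the runs on the hyperplane through the optimum normal to $\nabla\Phi$. If the vectors have densities, there are at most $d$ such runs almost surely.

3. **Pairwise judges.** A judge names a winner for each pair, possibly with cycles. There is a unique lottery over $S$ that wins against each member of $S$ at least as often as it loses (Laffond et al., 1993). Publish its support.

4. **Convex programs.** Each run is a constraint. Publish the constraints that are tight at the optimum (Section 3.6).

Rules 2–4 are not scans in general. For example, a judge with a three-cycle keeps each run when it is alone and rejects each run in some pair. A scan that keeps every singleton can never reject the first of the three runs in its order.

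### 3.4 Main Results

Throughout, $A$ denotes the overall algorithm, and we assume $|C(S)|\le k$ almost surely on every input. Remark 8 covers rules with no size bound. The proofs are in Appendices B and C.

**Theorem 2 (Main Privacy Result – Fixed Grid).** Let $M_1,\dots,M_m$ be $\varepsilon$-DP, and let $A$ be grid search with a coherent rule. If $\lambda>1$ and $e^{\lambda\varepsilon}<1+e^\varepsilon$, then $A$ is $(\lambda,\varepsilon')$-RDP with
$$\varepsilon'=\frac{k}{\lambda-1}\log\frac1{1-(e^{\lambda\varepsilon}-1)(e^{(\lambda-1)\varepsilon}-1)}.\tag{1}$$
No smaller value holds for all $m$, all base algorithms and all coherent rules. If $e^{\lambda\varepsilon}\ge1+e^\varepsilon$, no finite value does.

For small $\lambda\varepsilon$, the bound (1) is about $k\lambda\varepsilon^2$, the cost of composing $2k$ runs.

Papernot and Steinke (2022, Appendix D.1) show that the best of $m$ runs can have divergence $m\big(\varepsilon-\frac{\log(1+e^{-\varepsilon})}{\lambda-1}\big)$, and they note the difficulty of extending this to low orders. Their expression is positive exactly when $e^{\lambda\varepsilon}>1+e^\varepsilon$. Theorem 2 shows that the growth in $m$ disappears below this threshold.

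**Corollary 3 (Theorem 2 for Approximate DP).** Let $0<\varepsilon'\le1$ and $\ell=\log(1/\delta)\ge1$. If $\varepsilon\le\varepsilon'/(6\max\{\ell,\sqrt{k\ell}\})$, then the algorithm of Theorem 2 is $(\varepsilon',\delta)$-DP.

Randomizing the number of runs removes both the restriction on $\lambda$ and the factor of two. We use the truncated negative binomial distribution $\mathcal D_{\eta,\gamma}$ of Papernot and Steinke. For $\eta\ge0$ and $\gamma\in(0,1)$, it is given by
$$\Pr[K=n]\propto(1-\gamma)^n\,\Gamma(n+\eta)/n!\qquad(n\ge1).$$
It is logarithmic for $\eta=0$ and geometric for $\eta=1$. Its mean tends to infinity as $\gamma\to0$.

**Theorem 4 (Main Privacy Result – Random Search).** Let $A$ be random search with $K\sim\mathcal D_{\eta,\gamma}$ and a coherent rule that publishes between $1$ and $k$ runs.

(a) If $Q$ is $\varepsilon$-DP, then $A$ is $\frac12(k+\eta)\varepsilon^2$-zCDP and $(2k+\eta)\varepsilon$-DP.

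(b) If $Q$ is $(\lambda,\varepsilon)$-RDP and $(\hat\lambda,\hat\varepsilon)$-RDP, then $A$ is $(\lambda,\varepsilon')$-RDP with
$$\varepsilon'=k\varepsilon+(k+\eta)\left[\Big(1-\frac1{\hat\lambda}\Big)\hat\varepsilon+\frac{\log(1/\gamma)}{\hat\lambda}\right]+\frac1{\lambda-1}\log\sum_{j=1}^k\mathbb E\binom Kj.$$

With $\eta=0$, part (a) is the usual zCDP bound for $k$ runs, regardless of $\mathbb E[K]$. Its leading constant is optimal, because $k$ randomized responses already have KL divergence $k\varepsilon\tanh(\varepsilon/2)$. Even for a single best run, it improves fourfold on the zCDP bound $2\varepsilon^2$ obtained by converting $2\varepsilon$-DP. Part (b) with $k=1$ recovers Theorem 2 of Papernot and Steinke for $\eta\ge0$.

**Corollary 5 (Concentrated DP).** Let the base algorithms be $\rho$-zCDP, and let the rule be coherent.

(a) Let $k\le m$ and $\Lambda=\log(em/k)$. Grid search is $(\lambda,O(k\lambda\rho\Lambda))$-RDP for $1<\lambda\le1/(21\sqrt{\rho\Lambda})$.

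(b) The algorithm of Theorem 4 with $\eta=1$ is $O(k\rho\log(e\,\mathbb E[K]))$-zCDP.

Next we show that coherence is exactly what allows leakage to be charged to published runs. Let $\mathcal Y$ be finite. For each $y\in\mathcal Y$, an independent run produces $y$ with probability $p_y$ on input $x$ and $p'_y$ on input $x'$, and otherwise produces nothing. We require that $p_y=p'_y$ or that both lie in $(0,1)$. Revealing the outcome of this run would cost the binary KL divergence $\mathrm{kl}(p_y\|p'_y)$. Let $\pi_y=\Pr[y\in C(S\cup\{y\})]$ be the probability, on input $x$, that $y$ would be published if produced.

**Theorem 6 (Characterization).** The inequality
$$D_1(A(x)\|A(x'))\le\sum_y\pi_y\,\mathrm{kl}(p_y\|p'_y)\tag{2}$$
holds for all such $p,p'$ if and only if $C$ is coherent. In that case it is an equality.

### 3.5 Generic Rényi DP Bound for Any Base Algorithms

Fix $\lambda>1$ and distributions $Q,Q'$ with $D_\lambda(Q\|Q')<\infty$. For measurable $V\subseteq\mathcal Y$ and $c\ge1$, define
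$$a(V)=\int_VQ^\lambda Q'^{1-\lambda},\qquad b(V)=Q(V^{\mathsf c})^\lambda Q'(V^{\mathsf c})^{1-\lambda},\qquad Z(c)=\sup_V\left\{\frac{a(V)}c+b(V)\right\},$$
with $0^\lambda0^{1-\lambda}=0$. Taking $V=\emptyset$ shows that $Z(c)\ge1$. The quantity $Z(c)$ describes a single run that is revealed only if it lands in $V$, with a prepaid price $c$ for revealing it.

**Lemma 7 (Generic Bound).** Fix neighbours $x,x'$, and let $Z_i$ be the function above for the pair $(M_i(x),M_i(x'))$. Let $A,A'$ be the output distributions of grid search with a coherent rule. For every $c\ge1$,
$$\int c^{-|B|}A(B)^\lambda A'(B)^{1-\lambda}\,dB\le\prod_{i=1}^mZ_i(c).\tag{3}$$
This needs no size bound. If $|B|\le k$ almost surely, it implies
$$D_\lambda(A\|A')\le\frac1{\lambda-1}\inf_{c\ge1}\left\{k\log c+\sum_{i=1}^m\log Z_i(c)\right\}.\tag{4}$$
Furthermore, postprocessing a pair of distributions does not increase $Z(c)$.

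At $c=1$, the bound is ordinary composition over all $m$ runs. Raising $c$ moves the charge onto the published runs. By the last statement, (4) can be evaluated on any pair that dominates the base algorithm, such as a pair of Gaussians. Proposition 12 shows that (4) is asymptotically exact for every pair.

**Remark 8.** Inequality (3) is an ex-post guarantee in the style of Ghazi et al. (2025): the charge depends on the realized size of the output. A rule with no size bound can also be capped. Release $B$ only if $|B|\le k$ and a fair coin lands heads, and otherwise release $\bot$. Corollary 3 holds unchanged for this algorithm.

### 3.6 Utility and Runtime of our Algorithm

Grid search makes no additional runs and applies $C$ exactly, so the selection step loses no utility. In random search, a given setting is tried with probability $1-\mathbb E[(1-1/m)^K]$, as in the single-winner case.

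The saved privacy budget can be spent on making each run more accurate. We illustrate this with programs whose right-hand sides are sensitive, a setting studied by Hsu et al. (2014). Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex, and let $g_0,\dots,g_m$ be public continuous convex functions on it. We wish to
$$\text{minimize }g_0(\theta)\quad\text{subject to}\quad\theta\in\Theta,\quad g_j(\theta)\le h_j(x)\ \text{ for all }j\in[m].$$
Each $h_j$ has sensitivity $\Delta$, and one person may affect all of them at once.

**Corollary 9 (Convex Programs).** Let $0<\varepsilon\le1$, $\ell=\log(1/\delta)\ge1$ and $\beta\in(0,1)$. Set
$$\sigma=\frac{6\Delta}{\varepsilon}\max\{\ell,\sqrt{(d+1)\ell}\},\qquad\alpha=\sigma\log(m/\beta),\qquad\tilde h_j=h_j(x)+\alpha+\mathrm{Lap}(\sigma),$$
with independent noise for each $j$. Minimize $(t,g_0(\theta),\theta_1,\dots,\theta_d)$ lexicographically over $\theta\in\Theta$ and $t\ge0$, subject to $g_j(\theta)\le\tilde h_j+t$ for all $j$.

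Releasing the solution and its tight constraints is $(\varepsilon,\delta)$-DP. If the original program is feasible, then with probability at least $1-\beta$ the objective is at most the true optimum and no constraint is violated by more than $2\alpha$.

The error does not depend on the diameter of $\Theta$, on Lipschitz constants, or on conditioning. The factor $\sqrt d$ is necessary up to logarithms, because the constraints can encode $d$ one-way marginals (Bun et al., 2014).

For example, consider an $n\times n$ assignment problem whose costs lie in $[0,1]$ and each have sensitivity $\Delta$. Its dual has $2n$ variables, which we confine to a sufficiently large box. By complementary slackness, the released tight edges contain a perfect matching, and any such matching is optimal for the noisy costs. Its excess true cost is at most $2n\alpha=\tilde O(n^{3/2}\Delta/\varepsilon)$. Composition over all the costs would give $\tilde O(n^2\Delta/\varepsilon)$.

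## 4 Conclusion

Private tuning does not need a total order. It suffices that the published set can be certified against each discarded run separately. Under this condition we obtain advanced composition over the published runs, with sharp constants for pure DP base algorithms.

**Limitations.** The discarded runs must stay secret, and they may not be used to choose later hyperparameters. For zCDP base algorithms our closed-form bound carries a logarithmic factor and large constants, so (4) or Theorem 4(b) should be used for numerical accounting. Theorem 6 characterizes the exact inequality (2), and an incoherent rule may still satisfy weaker guarantees. We have not run experiments.

## A Further Background: Examples of Coherent Rules

A scan returns $B$ exactly when each member of $B$ passes its test and each other run fails, given the earlier members of $B$. The first condition is $C(B)=B$. Given this, a run $y$ fails exactly when $C(B\cup\{y\})=B$. So scans are coherent. For a Pareto frontier, scan in an order that extends dominance, and accept a run if no accepted run dominates it and fewer than $k$ have been accepted.

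The other examples share one argument.

**Lemma 10.** Suppose each finite set $S$ has a solution $z(S)$, and each solution designates certain elements of $\mathcal Y$ as *slack*. Suppose that adding or deleting elements that are slack for $z(S)$ leaves the solution unchanged. Then the rule that keeps the non-slack members of $S$ is coherent.

*Proof.* If $C(S)=B$, then $z(B)=z(B\cup\{y\})=z(S)$ for all $y\in S\setminus B$, which gives the forward implication. Conversely, if $y\notin B$ and $C(B\cup\{y\})=B$, then $y$ is slack for $z(B\cup\{y\})$, and so this solution equals $z(B)$. Adding all such $y$ to $B$ gives $z(S)=z(B)$. Hence $C(S)=C(B)=B$. ∎

In the next two examples, nothing is slack for the solution of the empty set.

**Ensembles.** A point $z$ of the convex hull is the unique minimizer exactly when $\langle\nabla\Phi(z),v(y)-z\rangle\ge0$ for all $y\in S$. Call $y$ slack if this inequality is strict. Slack runs have zero weight in any convex combination that equals $z$, so Lemma 10 applies. By Carathéodory's theorem within the hyperplane, some set of at most $d$ runs has the same solution as $S$. For each fixed set of runs, an independent vector with a density misses their hyperplane almost surely. This gives the size bound.

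**Judges.** Call $y$ slack for a lottery if it is outside the support and wins against the lottery with probability at most $1/2$. Adding or deleting slack runs leaves the lottery optimal. By uniqueness it remains the solution, so Lemma 10 applies.

Convex programs are treated in Appendix B.4.

## B Proofs from Section 3

### B.1 Proof of Generic Bound

*Proof of Lemma 7.* Write $Q_i=M_i(x)$ and $Q'_i=M_i(x')$. We may include in the output the index set $I$ of the published runs, since this can only increase the left side of (3). By coherence and independence, the output $B=(y_i)_{i\in I}$ has density
$$A(B)=\mathbb I[C(B)=B]\prod_{i\in I}Q_i(y_i)\prod_{i\notin I}Q_i\big(V(B)^{\mathsf c}\big).\tag{5}$$
The same formula holds for $A'$ with $Q'_i$.

Define the measures
$$R_i=\frac{Q_i^\lambda Q_i'^{1-\lambda}}{c\,Z_i(c)}.$$
By the definition of $Z_i$, every measurable $V$ satisfies
$$Q_i(V^{\mathsf c})^\lambda Q'_i(V^{\mathsf c})^{1-\lambda}\le Z_i(c)\,\big(1-R_i(V)\big).\tag{6}$$
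In particular, $R_i(\mathcal Y)\le1$.

Consider an artificial experiment in which run $i$ independently produces an output according to $R_i$, and produces nothing with the remaining probability $1-R_i(\mathcal Y)$. Apply $C$ to the outputs produced. By coherence, the result has density
$$A_R(B)=\mathbb I[C(B)=B]\prod_{i\in I}R_i(y_i)\prod_{i\notin I}\big(1-R_i(V(B))\big).$$
Now compare factors, using the definition of $R_i$ for $i\in I$ and (6) for $i\notin I$. This gives
$$A(B)^\lambda A'(B)^{1-\lambda}\le c^{|B|}A_R(B)\prod_{i=1}^mZ_i(c).$$
Since $A_R$ integrates to one, (3) and (4) follow.

Finally, suppose $(Q,Q')$ is a postprocessing of $(P,P')$. Fix $V$, and let $\chi(\omega)$ be the probability that $\omega$ is mapped into $V$. The likelihood ratio after postprocessing is a conditional expectation of the ratio before it. So Jensen's inequality gives
$$\frac{a(V)}c+b(V)\le\frac1c\int\chi P^\lambda P'^{1-\lambda}+\Big(\int(1-\chi)P\Big)^\lambda\Big(\int(1-\chi)P'\Big)^{1-\lambda}.$$
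The right side is convex in $\chi$, and $\chi=\int_0^1\mathbb I[\chi>t]\,dt$ is a mixture of indicators. Hence the right side is at most the value of $Z(c)$ for $(P,P')$. ∎

### B.2 Proofs of Schedule-specific Bounds

*Proof of the upper bound in Theorem 2.* The output distributions of an $\varepsilon$-DP algorithm on two neighbours are a postprocessing of randomized response (Kairouz et al., 2015). That pair lives on $\{0,1\}$ and has $P(1)=P'(0)=e^\varepsilon/(1+e^\varepsilon)$. The values of $P^\lambda P'^{1-\lambda}$ at $0$ and $1$ are
$$s_0=\frac{e^{-(\lambda-1)\varepsilon}}{1+e^\varepsilon}\quad\le\quad s_1=\frac{e^{\lambda\varepsilon}}{1+e^\varepsilon}.$$
By assumption $s_1<1$. Put
$$c=\frac{s_0}{1-s_1}=\frac1{1-(e^{\lambda\varepsilon}-1)(e^{(\lambda-1)\varepsilon}-1)}\ge1.$$
For $V=\emptyset,\{0\},\{1\},\{0,1\}$, the values of $a(V)/c+b(V)$ are
$$1,\qquad s_0/c+s_1,\qquad s_1/c+s_0,\qquad(s_0+s_1)/c.$$
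The second equals $1$. The last two are no larger than the second, because $c\ge1$ and $s_0\le s_1$. Thus $Z_i(c)=1$ for every $i$, and (4) gives (1). ∎

*Proof of Corollary 3 and Remark 8.* Suppose $\lambda\varepsilon\le1/2$. Then
$$(e^{\lambda\varepsilon}-1)(e^{(\lambda-1)\varepsilon}-1)\le1.69\,\lambda(\lambda-1)\varepsilon^2\le0.4225.$$
Since $-\log(1-t)\le t/(1-t)$, we get $\log c\le3\lambda(\lambda-1)\varepsilon^2$.

Take $\lambda=1+2\ell/\varepsilon'\le3\ell/\varepsilon'$. Then $\lambda\varepsilon\le1/2$ and $3k\lambda\varepsilon^2\le\varepsilon'/4$. By (3) and Markov's inequality,
$$\Pr_{B\sim A}\big[|B|\le k,\ A(B)>e^{\varepsilon'}A'(B)\big]\le c^ke^{-(\lambda-1)\varepsilon'}\le\delta.$$
This proves Corollary 3. It also proves the DP inequality for the capped algorithm on every event that excludes $\bot$.

Now take an event that contains $\bot$, and let its complement have probabilities $p$ and $p'$ on the two inputs. Both are at most $1/2$, and $p'\le e^{\varepsilon'}p+\delta$ by symmetry. Since $p\le1-p'$,
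$$1-p\le(1-p')+(e^{\varepsilon'}-1)p+\delta\le e^{\varepsilon'}(1-p')+\delta.\qquad∎$$

*Proof of Theorem 4.* Write $Q=Q(x)$ and $Q'=Q(x')$, and let $f(z)=\mathbb E[z^K]$. List the published runs in random order. Summing (5) over index sets and over the value of $K$ shows that $B=(y_1,\dots,y_j)$ has density
$$\mathbb I[C(B)=B]\,\frac{f^{(j)}\big(1-Q(V(B))\big)}{j!}\prod_{y\in B}Q(y).$$
For $\mathcal D_{\eta,\gamma}$ and $j\ge1$, the derivative $f^{(j)}(z)$ is proportional to $(1-(1-\gamma)z)^{-(j+\eta)}$. Also $f^{(j)}(1)/j!=\mathbb E\binom Kj=:N_j$. Therefore
$$A(B)=\mathbb I[C(B)=B]\,N_j\Big(\frac\gamma w\Big)^{j+\eta}\prod_{y\in B}Q(y),\qquad w=\gamma+(1-\gamma)Q(V(B)).\tag{7}$$
Define $A'$ and $w'$ from $Q'$ in the same way.

**Part (a).** Both $r=Q/Q'$ and $w/w'$ lie in $J=[e^{-\varepsilon},e^\varepsilon]$. Hence (7) gives $A/A'\le e^{(2k+\eta)\varepsilon}$.

For the zCDP bound, fix $\lambda>1$ and put $c=e^{\lambda(\lambda-1)\varepsilon^2/2}$. Let $L$ be the affine function that agrees with $z^\lambda$ at both ends of $J$. We claim that
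$$z^\lambda\le L(z)\le c\,z^\lambda\qquad\text{for all }z\in J.\tag{8}$$
The first inequality is convexity. The second is the bounded-range calculation of Cesar and Rogers (2021), which we repeat. Let $X\in\{e^{-\varepsilon},e^\varepsilon\}$ have mean $z$, and set $\psi(t)=\log\mathbb E[(X/z)^t]$. Then $\psi(0)=\psi(1)=0$. Also $\psi''\le\varepsilon^2$, since $\psi''$ is the variance of a variable confined to an interval of length $2\varepsilon$. So $\psi(t)-t(t-1)\varepsilon^2/2$ is concave and vanishes at $0$ and $1$, which makes it nonpositive at $\lambda$. As $e^{\psi(\lambda)}=L(z)/z^\lambda$, this proves (8).

Define the artificial distribution $R=L(r)\,Q'/L(1)$. It is a probability distribution, because $L$ is affine and positive on $J$ and $\int rQ'=1$. Let $w_R$ and $A_R$ be given by (7) with $R$ in place of $Q$. Since $L$ is affine, (8) gives
$$w_R=\frac{w'L(w/w')}{L(1)}\le\frac{c\,w^\lambda w'^{1-\lambda}}{L(1)},\qquad Q^\lambda Q'^{1-\lambda}\le L(1)\,R.$$
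Substituting both into (7) yields
$$A(B)^\lambda A'(B)^{1-\lambda}\le\Big(\frac c{L(1)}\Big)^{j+\eta}L(1)^j\,A_R(B)\le c^{k+\eta}A_R(B),$$
where we used $L(1)\ge1$ and $j\le k$. The function $A_R$ is the output density of our algorithm run on $R$, so it integrates to at most one. Hence $D_\lambda(A\|A')\le(k+\eta)\lambda\varepsilon^2/2$.

**Part (b).** This follows the argument of Papernot and Steinke, starting from (7). The numbers $w,w'$ are the probabilities of one event under a common postprocessing of $Q,Q'$. So $w'^{\hat\lambda}w^{1-\hat\lambda}\le e^{(\hat\lambda-1)\hat\varepsilon}$. As $w\ge\gamma$, it follows that $w'/w\le e^h$, where $h$ is the bracketed term in the theorem. Consequently
$$(\gamma/w)^\lambda(\gamma/w')^{1-\lambda}=(\gamma/w)(w'/w)^{\lambda-1}\le e^{(\lambda-1)h}.$$
Dropping the indicator in (7) and integrating gives
$$\int A^\lambda A'^{1-\lambda}\le e^{(\lambda-1)((k+\eta)h+k\varepsilon)}\sum_{j=1}^kN_j.\qquad∎$$

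### B.3 Proof of the Concentrated DP Bound

**Lemma 11.** Let $Q,Q'$ be the output distributions of a $\rho$-zCDP algorithm on neighbours. Let $\Lambda\ge1$, $s^2=12\rho\Lambda$ and $\tau=\lambda(\lambda-1)$, and assume $\lambda s\le1/6$. Then $c=1/(1-9\tau s^2)$ satisfies
$$\log c\le12\tau s^2,\qquad Z(c)\le1+5\tau s^2e^{1-\Lambda}.$$

*Proof.* The first claim holds because $9\tau s^2\le1/4$.

For the second, all integrals and expectations are under $Q'$. Put
$$r=Q/Q',\qquad u=\log r,\qquad G=u^2e^{|u|/s},\qquad\phi(z)=z^\lambda-1-\lambda(z-1).$$
By Taylor's theorem, $\phi(z)=\frac\tau2\xi^{\lambda-2}(z-1)^2$ for some $\xi$ between $1$ and $z$. We have $(r-1)^2\le u^2e^{2|u|}$ and $\lambda+2\le1/s$. Hence $(r-1)^2\le G$ and $\phi(r)\le\tau G/2$.

Fix $V$ and let $z=Q(V^{\mathsf c})/Q'(V^{\mathsf c})$, taking $z=1$ if $V^{\mathsf c}$ is null. Then
$$\frac{a(V)}c+b(V)-1=\int_V\big(\phi(r)-9\tau s^2r^\lambda\big)+Q'(V^{\mathsf c})\phi(z).$$
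We bound the last term in two cases.

- If $Q'(V)\le1/2$, Pinsker's inequality gives $|z-1|\le\sqrt{2\rho}\le s$, so $\phi(z)\le\tau(z-1)^2$. By Cauchy–Schwarz, the term is at most $\tau\big(\int_V(r-1)\big)^2/Q'(V^{\mathsf c})\le\tau\int_VG$.
- If $Q'(V)>1/2$, Jensen's inequality bounds the term by $\mathbb E[\phi(r)]\le e^{\tau\rho}-1\le2\tau\rho\le\tau s^2Q'(V)$.

In both cases,
$$\frac{a(V)}c+b(V)-1\le\tau\int_V\Big(\frac32G+s^2-9s^2r^\lambda\Big).$$
Where $|u|\le s$, the integrand is negative, because $G\le es^2$ and $r^\lambda\ge e^{-1/6}$. Where $|u|>s$, it is at most $\frac52G$, and $G\le es^2e^{t(|u|-s)}$ for $t=3\Lambda/s\ge1$. The zCDP guarantee in both directions gives $\mathbb E[e^{t|u|}]\le2e^{2t^2\rho}=2e^{3\Lambda/2}$. Therefore $Z(c)-1\le5\tau s^2e^{1-3\Lambda/2}$. ∎

*Proof of Corollary 5.* (a) The assumption on $\lambda$ implies $\lambda s\le1/6$. Since $e^{1-\Lambda}=k/m$, Lemma 11 and (4) give $D_\lambda\le17k\lambda s^2=204\,k\lambda\rho\Lambda$.

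(b) The mixture $Q$ is also $\rho$-zCDP. We have $\mathbb E[K]=1/\gamma$, and we take $\Lambda=\log(e/\gamma)$.

Suppose first that $\lambda s\le1/6$, and put $\zeta=5\tau s^2\le5/36$. Apply Lemmas 7 and 11 conditionally on $K$. By joint convexity,
$$\int A^\lambda A'^{1-\lambda}\le c^k\,\mathbb E[(1+\zeta\gamma)^K]\le c^k\,\frac{1+\zeta}{1-\zeta}\le e^{(12k+15)\tau s^2}.$$
So $D_\lambda\le324\,k\lambda\rho\Lambda$.

Now suppose $\lambda s>1/6$, so that $\sqrt{\rho\Lambda}\le21\lambda\rho\Lambda$. The geometric distribution has $N_j=(1-\gamma)^{j-1}\gamma^{-j}$, so $\sum_{j\le k}N_j\le e^{k\Lambda}$. Apply Theorem 4(b) at order $\lambda+\sqrt{\Lambda/\rho}$ with $\hat\lambda=1+\sqrt{\Lambda/\rho}$. Rényi divergence is nondecreasing in the order, so
$$D_\lambda\le k\lambda\rho+6k\sqrt{\rho\Lambda}\le127\,k\lambda\rho\Lambda.\qquad∎$$

### B.4 Proof of the Convex Programming Bound

*Proof of Corollary 9.* Run $j$ outputs $(j,\tilde h_j)$ and is $(\Delta/\sigma)$-DP. Any set $S$ of these constraints is feasible for large $t$. By compactness it has a unique lexicographic minimizer $z(S)=(\theta,t)$. Call a constraint slack if it holds strictly.

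We check the hypothesis of Lemma 10. Adding slack constraints does not change $z(S)$. Suppose deleting some slack constraints gave a better point $z'$. Points on the segment from $z(S)$ to $z'$ that are close enough to $z(S)$ satisfy all of $S$. They are also lexicographically better than $z(S)$, since each coordinate of the objective is convex. This is a contradiction, so keeping the tight constraints is a coherent rule. The released constraints determine the solution.

Next we bound their number. The points of $\Theta\times[0,\infty)$ that are strictly better than $z(S)$ form a convex set, which has no point in common with the intersection of the constraints. The constraints alone are feasible. So Helly's theorem in $\mathbb R^{d+1}$ gives at most $d+1$ constraints whose solution is already $z(S)$. For each fixed index set $I$ and each $j\notin I$, the continuous variable $\tilde h_j$ is independent of the solution for $I$. Constraint $j$ is therefore almost surely not tight at that solution. Thus at most $d+1$ constraints are tight, and Corollary 3 with $k=d+1$ gives privacy.

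With probability at least $1-\beta$, we have $h_j\le\tilde h_j\le h_j+2\alpha$ for all $j$. The true optimum is then feasible with $t=0$, and both accuracy claims follow. ∎

## C Negative Results on Improvements to our Analysis

### C.1 Why coherence is necessary

*Proof of Theorem 6.* Suppose $C$ is coherent. If $C(B)=B$, then
$$A(B)=\prod_{y\in B}p_y\prod_{y\in V(B)}(1-p_y).$$
The event $y\in C(S\cup\{y\})$ is independent of whether $y\in S$. So $\Pr[y\in C(S)]=p_y\pi_y$.

By coherence, $y\in V(C(S))$ exactly when $y\notin S$ and $C(S\cup\{y\})\ne C(S)$. Deleting a discarded run has no effect, so this is the same as $y\notin S$ and $y\in C(S\cup\{y\})$. Thus $\Pr[y\in V(C(S))]=(1-p_y)\pi_y$. Taking the expectation of $\log(A/A')$ gives (2) with equality.

Conversely, suppose (2) always holds. Assume there are $S$ and $y\in S\setminus C(S)$ with $C(S\setminus\{y\})\neq C(S)$. Set $p=p'=1$ on $S\setminus\{y\}$, set $p=p'=0$ outside $S$, and choose $p_y\ne p'_y$. The right side of (2) is zero, but the output reveals whether $y$ was produced. This contradiction shows that deleting a discarded run never matters, which gives the forward implication of Definition 1.

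Assume the backward implication fails. Take a counterexample $B\subset S$ with $T=S\setminus B$ minimal. Then $n=|T|\ge2$ and $C(B\cup T)\ne B$, while $C(B\cup T')=B$ for every proper subset $T'$ of $T$. Set $p=p'=1$ on $B$ and $p=p'=0$ outside $S$. On $T$, set $p_y=t$ and $p'_y=t/e$.

The output reveals exactly whether all of $T$ was produced, and $\pi_y\le t^{n-1}$ for $y\in T$. Write $\kappa(u)=u+e^{-u}-1$. As $t\to0$, the left side of (2) is $(\kappa(n)+o(1))t^n$, and the right side is at most $(n\kappa(1)+o(1))t^n$. Since $\kappa$ is strictly convex and $\kappa(0)=0$, we have $\kappa(n)>n\kappa(1)$. This contradicts (2). ∎

### C.2 Tight example for a fixed grid

*Proof of the lower bound in Theorem 2.* Let every run be the randomized response of Appendix B.2, and publish the first $k$ runs that report $0$. This is a scan. An output with $k$ runs, preceded by gaps of lengths $n_1,\dots,n_k$, contributes $s_0^k\,s_1^{n_1+\dots+n_k}$ to $\sum_BA(B)^\lambda A'(B)^{1-\lambda}$. As $m\to\infty$, these contributions sum to $(s_0/(1-s_1))^k$ if $s_1<1$, which matches (1). If $s_1\ge1$, they diverge. ∎

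### C.3 Tightness of our generic result

**Proposition 12.** Fix a pair $Q,Q'$ with $D_\lambda(Q\|Q')<\infty$, and fix $\nu\in(0,1)$. Consider $m$ indexed runs, each with this pair of distributions, and let $k=\lfloor\nu m\rfloor$. Taking the supremum over coherent rules that publish at most $k$ runs,
$$\lim_{m\to\infty}\frac{\lambda-1}{m}\sup_CD_\lambda(A\|A')=F(\nu):=\min_{t\ge0}\{\nu t+\log Z(e^t)\}.$$

*Proof.* The upper bound is (4). For the lower bound, choose sets $V_1,\dots,V_m$ and publish the first $k$ runs with $y_i\in V_i$. Counting only outputs of size less than $k$,
$$\int A^\lambda A'^{1-\lambda}\ge\sum_{|I|<k}\ \prod_{i\in I}a(V_i)\prod_{i\notin I}b(V_i).\tag{9}$$
The pairs $(a(V),b(V))$ form a bounded set. We are taking a supremum and the right side of (9) is continuous in these pairs, so we may use any pairs from the closure $\mathcal P$ of this set.

Fix $0<\nu'<\nu$, and let $t$ attain $F(\nu')$. Write $Z=Z(e^t)=\max_{(a,b)\in\mathcal P}(e^{-t}a+b)$. To each maximizer associate the number $q=e^{-t}a/Z$, so that $1-q=b/Z$.

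By Danskin's theorem, the right and left derivatives of $\log Z(e^t)$ are $-\min q$ and $-\max q$, where $q$ ranges over maximizers. Optimality of $t$ therefore gives $\min q\le\nu'$, and also $\max q\ge\nu'$ if $t>0$. So we can assign a maximizer to each run such that $|\sum_iq_i-\nu'm|\le1$ if $t>0$, and $\sum_iq_i\le\nu'm$ if $t=0$.

Let $N$ be a sum of independent $\mathrm{Bernoulli}(q_i)$ variables. The right side of (9) equals $Z^m\,\mathbb E\big[e^{tN}\,\mathbb I[N<k]\big]$. By Chebyshev's inequality, this is at least $e^{mF(\nu')-o(m)}$. Finally, $F$ is concave and hence continuous on $(0,1)$, so we may let $\nu'\to\nu$. ∎
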